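\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avv}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\vol}{vol}

\title{Bending Dead Directions:\\ When the Fisher Metric Determines the Singular Fluctuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
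\maketitle

\begin{abstract}
At a singular point of a statistical model the Fisher metric degenerates, and its rates of decay give the KL orders of the dead directions. For a single dead direction the order also gives Watanabe's singular fluctuation $\nu$, which sets the gap between generalisation and training loss. We ask whether the Fisher metric, known exactly, determines $\nu$ in general. We answer this for every singularity at which the KL divergence is comparable to a sum of squared monomials in disjoint variables. For an additive normal form with orders $k_1,\dots,k_d$, the metric determines $\nu$ if and only if $\gcd(k_i,k_j)\le 3$ for all $i\ne j$. The KL landscape determines $\nu$ if and only if the orders are pairwise coprime. A normal crossing of equal orders counts as one direction in these criteria. When the metric criterion fails, we construct two polynomial Gaussian models with the same landscape, metric and dual connections, and different $\nu$. At crossings of unequal orders and along smooth fibres, no finite jet of the divergence determines $\nu$.
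\end{abstract}

\part{Foundations and the criterion}

\section{Introduction}

A statistical model can be measured from the inside or from the outside. From the inside one has the Fisher metric $F$, which gives the length of each path through the model. From the outside one has the divergence between any two of its members, however far apart. The first measurement need not fix the second. A paper cone can be rolled more tightly without changing the length of any curve drawn on it.

At a regular point this distinction does not affect learning to leading order. The posterior concentrates on a small piece of the model, and a small piece of a smooth manifold is almost flat. At a singular point the small piece is close to a cone, and bending can survive every magnification.

\citet{S26a} proposes to read Watanabe's invariants $(\lambda,m,\nu)$ from Fisher geometry. A \emph{dead direction} is one along which $F$ degenerates. If the KL divergence vanishes like $t^{2k}$ along it, the Fisher form vanishes like $t^{2(k-1)}$, so the metric gives the \emph{KL order} $k$. For additive normal forms and normal crossings the orders give $\lambda$ and $m$, and for one dead direction the order gives $\nu$. This raises a question about every possible readout of that kind. \emph{If two singular models have the same Fisher metric, must they have the same singular fluctuation?}

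\paragraph{The criterion.} Suppose the divergence from the true distribution satisfies $K\asymp\theta_1^{2k_1}+\dots+\theta_d^{2k_d}$. The answer is yes for all such models exactly when
\[
\gcd(k_i,k_j)\le 3\qquad\text{for all } i\neq j .
\]
Thus the metric determines $\nu$ at orders $(3,3,3)$, $(4,6,9)$ and $(100,102)$, and does not at $(4,4)$ or $(5,10)$. Theorem~\ref{thm:main} gives the full classification, including normal crossings and smooth fibres. It also decides when $K$ determines $\nu$, and when higher derivatives of the divergence do.

\paragraph{The rigid side.} The singular fluctuation depends only on the inner products between the leading coefficients of the log-likelihood. Under the gcd condition, the leading part becomes a polynomial of degree at most three after a monomial substitution and a normalisation. The chords of a cubic curve can be computed from its speed and its distance to the origin, and the metric supplies both.

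\paragraph{The flexible side.} In the other cases we bend a model without changing its metric. The difficulty is to show that $\nu$ moves, since $\nu$ is a Gaussian average of a ratio of integrals. We compute its variation under bending (Lemma~\ref{lem:bend}). The formula contains the weight $\|\xi\|^2+2-N$, where $N$ is the dimension of the space containing the unbent model. Starting from a model in a line or a plane therefore gives the weight a sign.

\paragraph{Reading guide.} Section~\ref{sec:criterion} states the theorem. Section~\ref{sec:limit} reduces $\nu$ to a finite-dimensional integral, and Sections~\ref{sec:rigid} and~\ref{sec:bend} prove the two directions. The simplest counterexample is the pair of cones in \S\ref{sec:cones}. A dead hidden unit gives another in \S\ref{sec:unit}.

\paragraph{Notation and conventions.} We write $A\asymp B$ if $cB\le A\le CB$ for positive constants $c,C$. A dot and $\|\cdot\|$ denote the inner product and norm, in $\R^N$ or in $L^2(p^*)$. The vector $\xi$ is standard Gaussian. The inverse temperature is one.

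\section{Background: intrinsic geometry and the singular fluctuation}

\paragraph{Information geometry.} The second derivatives of a divergence on the diagonal define a metric, and its third derivatives define a pair of dual connections $(\nabla,\nabla^*)$ \citep{Eguchi92}. For the KL divergence these are the structures of \citet{Amari16}. In regular models, the way a family bends in its ambient space enters through corrections to the leading asymptotics \citep{Efron75}. \citet{AmirGhosh26} separate intrinsic from extrinsic terms in the $n^{-2}$ correction to an estimator's covariance, and also compute thresholds and posterior rates for additive singular forms.

\paragraph{Singular learning theory.} The real log canonical threshold $\lambda$ and its multiplicity $m$ govern the free energy. The expected Bayes generalisation loss exceeds the expected training loss by $2\nu/n+o(1/n)$. \citet{W09,W10} proves this and expresses $\nu$ through a Gaussian process on a resolution of the singularity. Section~\ref{sec:limit} is a finite-dimensional version of that expression, derived from his results. Errors of cone-shaped models were studied by \citet{APO06}.

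\paragraph{Relationship to earlier determinations of $\nu$.} The closest results are two cases in which the exponents of $K$ already fix $\nu$. \citet{YW12} show that $\nu=r/2$ if $K$ is comparable to a sum of $r$ squared products of distinct variables, with no variable shared. Lemma~\ref{lem:leading}(i) adapts their concentration argument to higher powers. \citet{S26a} shows that a one-dimensional dead direction of order $k$ has a universal value $\nu_{\mathrm{LO}}(k)$, and remarks that these values add in the additive normal form. We show in \S\ref{sec:sum} that this sum rule needs a further hypothesis. The companion paper \citep{S26b} reports measured values below $\nu_{\mathrm{LO}}(k)$ in trained networks. We know of no earlier work deciding whether $\nu$ is an invariant of the Fisher metric.

\paragraph{Parallel results in differential geometry.} A threshold between degrees three and four is familiar from \citet{dCW71}: minimal isometric immersions between round spheres are rigid up to degree three, and in dimension at least three they deform from degree four on. That theorem suggested the cubic case here. \citet{HHNUY14} separate intrinsic from extrinsic invariants at a singular point of a surface, the cross cap. Our contributions are the criterion for arbitrary orders and the proof that bending changes a leading coefficient of Bayesian learning.

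\section{Setup and notation}\label{sec:setup}

\paragraph{Models.} A \emph{model} is a family of densities $p_\theta$ indexed by $\Theta=[-1,1]^d$, with true distribution $p^*=p_0$ and a smooth positive prior $\varphi$. Put
\[
L_\theta=\log(p_\theta/p^*),\qquad K(\theta)=-\E_{p^*}L_\theta,\qquad F_{ab}(\theta)=\E_{p_\theta}[\partial_aL_\theta\,\partial_bL_\theta].
\]
We impose the regularity conditions of \citet{W10}. The function $L_\theta(x)$ is holomorphic in $\theta$ on a complex neighbourhood of $\Theta$ and is bounded there by an envelope $\Lambda\in L^6(p^*)$. Also $\int\Lambda^2\bar p<\infty$, where $\bar p=\sup_{K(\theta)\le t_0}p_\theta$ for some $t_0>0$. The Gaussian location model $N(\mu(\theta),I)$ with a polynomial mean and $\mu(0)=0$ satisfies these conditions.

\paragraph{Results used.} Let $K_n(\theta)=-n^{-1}\sum_iL_\theta(X_i)$ for an i.i.d.\ sample from $p^*$, and let $\av{\cdot}_n$ be the posterior mean. We use four facts.
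\begin{itemize}
\item[(W1)] $n\av{K}_n$ converges in law to a variable with mean $\lambda+\nu$, and $\E[n\av{K}_n]\to\lambda+\nu$.
\item[(W2)] $H_n=n\sup_{K(\theta)>0}(K-K_n)^2/K$ is bounded in probability.
\item[(W3)] $\|L_\theta\|^2/K(\theta)\to2$ uniformly as $K(\theta)\to0$.
\item[(W4)] $\int e^{-nK}\varphi\,d\theta\sim Cn^{-\lambda}(\log n)^{m-1}$ as the real number $n\to\infty$, with $C>0$.
\end{itemize}
In the arXiv numbering of \citet{W10}, (W1) is Theorem~1 with Corollary~3, (W2) is Lemma~2, and (W3) is Lemma~4 with compactness of the resolved space. For (W4) see \citet{W09}.

\paragraph{Jets.} Let $\cD(\theta,\theta')=\mathrm{KL}(p_\theta\,\|\,p_{\theta'})$. Its \emph{$s$-jet} is the collection of functions $\theta\mapsto\partial^\gamma_{\theta'}\cD(\theta,\theta')|_{\theta'=\theta}$ with $|\gamma|\le s$. For a smooth divergence the $2$-jet is $F$. The $3$-jet adds the Christoffel symbols of the first kind of $\nabla$ and $\nabla^*$, which make sense even where $F$ degenerates.

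\begin{definition}[Type]\label{def:type}
A \emph{type} is a partition of $\{1,\dots,d\}$ into blocks $B_1,\dots,B_r$ together with integers $\kappa_j\ge0$, at least one of them positive in each block. A model has this type if
\[
K(\theta)\;\asymp\;\sum_{i=1}^r\ \prod_{j\in B_i}\theta_j^{2\kappa_j}\qquad\text{on }\Theta .
\]
The type is \emph{balanced} if $\kappa_j$ takes a single value $k_i$ on each block $B_i$. In that case put
\[
g=\max_{i\ne j}\gcd(k_i,k_j),\qquad\text{with } g=1\text{ if } r=1 .
\]
A quantity such as $K$, $F$ or a jet \emph{determines $\nu$ on a type} if any two models of that type for which it agrees near $\{K=0\}$ have the same $\nu$.
\end{definition}

Blocks of size one give the additive normal form, where $k_i$ is the KL order of the $i$th axis. After shrinking the cube, this covers every zero at which $K$ has a weighted homogeneous leading part that is positive off the origin. A single block is a normal crossing. A zero exponent is a coordinate along a smooth fibre of $\{K=0\}$, and makes the type unbalanced.

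\section{The gcd criterion}\label{sec:criterion}

\begin{theorem}[What determines the singular fluctuation]\label{thm:main}
Fix a type.
\begin{enumerate}
\item[(a)] The Fisher metric determines $\nu$ if and only if the type is balanced and $g\le3$. Every other type contains two Gaussian location models, with polynomial means and the uniform prior, that have the same $K$, $F$, $\nabla$ and $\nabla^*$ on all of $\Theta$ and different $\nu$.
\item[(b)] The landscape $K$ determines $\nu$ if and only if the type is balanced and $g=1$.
\item[(c)] Some finite jet of $\cD$ determines $\nu$ if and only if the type is balanced. If it is balanced and $g\ge2$, no jet of order less than $2\lfloor g/2\rfloor$ does so, even together with $K$. If moreover $r=2$, the jet of order $2\lfloor g/2\rfloor$ does.
\end{enumerate}
\end{theorem}

The positive statements are Proposition~\ref{prop:rigid} and the negative ones follow from Proposition~\ref{prop:flex}. The proof is assembled at the end of \S\ref{sec:flexproof}.

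\paragraph{Three readings of the criterion.} \emph{As a measurement.} When $g\le 3$, the covariance matrix that enters the integral for $\nu$ is a linear function of the leading Taylor coefficients of $F$. No other information about the likelihood is needed. \emph{As an obstruction.} When $g\ge4$, no procedure that sees only the loss landscape, the Fisher matrices and the dual connections can return $\nu$ for all models of the type. \emph{As an interaction.} Neither the size of the orders nor the number of dead directions matters. What matters is how many monomials lie on the segment joining $\theta_i^{k_i}$ to $\theta_j^{k_j}$ in the Newton diagram. There are $\gcd(k_i,k_j)+1$ of them, and five are enough to bend the model.

\part{Rigidity and bending}

\paragraph{Reach.} The positive results below compare arbitrary models. Their priors and sample spaces may differ, and the data need agree only near the origin. The negative results use one prior and one true distribution, and the data agree everywhere.

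\section{The limit experiment}\label{sec:limit}

Let $(T,\rho)$ be a measure space with dilations $\delta_t$, $t>0$, such that $\rho(\delta_tA)=t^{2\lambda}\rho(A)$ for some $\lambda>0$. A map $f:T\to\R^N$ is \emph{homogeneous} if $f\circ\delta_t=tf$. It is \emph{conical of index $\lambda$} if also $0<\rho(\|f\|\le1)<\infty$. For such a map put
\[
Z(\xi)=\int_Te^{\xi\cdot f-\|f\|^2/2}\,d\rho,\qquad
\cN(f)=\tfrac12\,\E\big[\xi\cdot\av{f}_\xi\big],
\]
where $\av{\cdot}_\xi$ is the mean under the probability measure $Z(\xi)^{-1}e^{\xi\cdot f-\|f\|^2/2}d\rho$. We usually drop the subscript. The number $\cN(f)$ is unchanged if $f$ or $\rho$ is multiplied by a positive constant. It depends on $f$ only through the \emph{Gram kernel} $f(u)\cdot f(u')$, because two maps with the same kernel differ by a linear isometry of their spans.

\begin{lemma}[Moments]\label{lem:moments}
For $f$ conical of index $\lambda$ and $j\ge0$, we have $\av{\|f\|^j}_\xi\le C_{j,\lambda}(1+\|\xi\|)^j$. Moreover
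\begin{equation}\label{eq:twoforms}
\cN(f)=\tfrac12\E\av{\|f\|^2}-\lambda=\tfrac12\E\big[(\|\xi\|^2-N)\log Z(\xi)\big].
\end{equation}
\end{lemma}

\begin{proof}
Replacing $f$ by $tf$ multiplies $\int\|f\|^je^{\xi\cdot f-\|f\|^2/2}d\rho$ by $t^{-2\lambda}$. Differentiating at $t=1$ gives
\[
\av{\|f\|^{j+2}}=(2\lambda+j)\av{\|f\|^j}+\av{\|f\|^j\,\xi\cdot f}.
\]
Since $2\xi\cdot f\le\|\xi\|^2+\|f\|^2$, it follows that $\av{\|f\|^{j+2}}\le(4\lambda+2j+\|\xi\|^2)\av{\|f\|^j}$. Induction bounds the even moments, and Jensen's inequality bounds the others. The case $j=0$ gives the first equality in \eqref{eq:twoforms}. The second is Gaussian integration by parts, since $\av{f}=\nabla\log Z$.
\end{proof}

Let $\pi_n$ be the probability measure on $\Theta$ proportional to $e^{-nK}\varphi\,d\theta$.

\begin{lemma}[Passage to the limit]\label{lem:limit}
Let $V\subset L^2(p^*)$ be a finite-dimensional space of centred functions, let $v:\Theta\to V$ be continuous, and let $f:T\to V$ be conical. Suppose that under $\pi_n$, $\sqrt n\,\|L_\theta-v(\theta)\|\to0$ in probability and the law of $\sqrt n\,v(\theta)$ converges to the law of $f$ under $\av{\cdot}_0$. Then the index of $f$ is the threshold $\lambda$ of the model, and $\nu=\cN(f)$.
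\end{lemma}

\begin{proof}
Write $v_n=\sqrt n\,v(\theta)$. By (W4), $\int e^{anK}d\pi_n\to(1-a)^{-\lambda}$ for $a<1$, so $nK$ is asymptotically Gamma distributed with shape $\lambda$. By (W3), $nK-\|v_n\|^2/2\to0$ in probability. Under $\av{\cdot}_0$ the variable $\|f\|^2/2$ is Gamma distributed with shape equal to the index. This proves the first claim.

The posterior is $\pi_n$ reweighted by $e^{S_n}$, where $S_n=n(K-K_n)=\sum_i(L_\theta(X_i)-\E L_\theta)$. Define $\xi_n\in V$ by $\xi_n\cdot h=n^{-1/2}\sum_ih(X_i)$ for $h\in V$. It converges in law to $\xi$. Draw $\theta$ from $\pi_n$ independently of the sample. Given $\theta$, the variable $S_n-\xi_n\cdot v_n$ is centred with variance at most $n\|L_\theta-v(\theta)\|^2$. It therefore tends to zero in probability. We claim that for $j=0,1$,
\begin{equation}\label{eq:phi}
\int(nK)^je^{S_n}d\pi_n-\Phi_j(\xi_n)\to0\ \text{ in probability},\qquad
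\Phi_j(\xi)=\big\langle(\|f\|^2/2)^je^{\xi\cdot f}\big\rangle_0 .
\end{equation}
By (W2) it suffices to work on the event $H_n+\|\xi_n\|\le C$. There $S_n\le C+nK/4$, so the integrand is bounded in $L^2(\pi_n)$. Truncating both integrands at height $A$ thus changes both terms by $O(1/A)$, uniformly in $n$. After truncation we may replace $nK$ by $\|v_n\|^2/2$ and $S_n$ by $\xi_n\cdot v_n$, by bounded convergence. The resulting functions of $v_n$ are uniformly bounded and locally equicontinuous for $\|\xi_n\|\le C$. Their integrals therefore converge uniformly in $\xi_n$, which proves \eqref{eq:phi}.

Hence $n\av{K}_n$ converges in law to $\Phi_1(\xi)/\Phi_0(\xi)=\frac12\av{\|f\|^2}_\xi$. Now apply (W1) and \eqref{eq:twoforms}.
\end{proof}

For a balanced type put
\[
y_i=\prod_{j\in B_i}\theta_j,\qquad
\cA=\Big\{\beta\in\mathbb{Z}_{\ge0}^r:\ \sum_i\beta_i/k_i=1\Big\}.
\]
Give $\R^r$ Lebesgue measure and the dilations $\delta_ty=(t^{1/k_i}y_i)_i$.

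\begin{lemma}[Leading form]\label{lem:leading}
A model of balanced type has a polynomial $P(y)=\sum_{\beta\in\cA}b_\beta y^\beta$, with centred coefficients $b_\beta\in L^2(p^*)$, such that:
\begin{enumerate}
\item[(i)] $\|P(y)\|^2\asymp\sum_iy_i^{2k_i}$ and $\nu=\cN(P)$;
\item[(ii)] the germ of $K$ at $0$ determines $\|P\|^2$;
\item[(iii)] the germ of $F$ at $0$ determines the products $\partial_iP\cdot\partial_jP$, and these determine $\|P\|^2$;
\item[(iv)] the germ of the $s$-jet at $0$ determines the $y'$-derivatives of $\|P(y)-P(y')\|^2$ of order at most $s$ at $y'=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (the polynomial).} Expand $L_\theta=\sum_\alpha a_\alpha\theta^\alpha$ at the origin. Cauchy's estimate gives $|a_\alpha(x)|\le C^{|\alpha|}\Lambda(x)$. Take any $w\in(0,\infty)^d$ with $\sum_{j\in B_i}w_j=1/k_i$ for each $i$, and write $t^w\theta=(t^{w_j}\theta_j)_j$. By (W3) and the type, $\|L_{t^w\theta}\|=O(t)$ for every fixed $\theta$. Hence $a_\alpha\ne0$ implies $w\cdot\alpha\ge1$. Taking the infimum over $w$ gives
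\[
\sum_i\beta_i(\alpha)/k_i\ge1,\qquad\text{where }\beta_i(\alpha)=\min_{j\in B_i}\alpha_j .
\]
Call $\alpha$ \emph{principal} if it is constant on each block and $\beta(\alpha)\in\cA$. Let $P(y)$ be the sum of the principal terms.

We have $|y_i|\le CK^{1/(2k_i)}$. So every other exponent that occurs has $w\cdot\alpha>1$ and $\theta^\alpha=o(\sqrt K)$ as $\theta\to0$. By Dickson's lemma, finitely many of these other monomials divide all the rest. Therefore
\begin{equation}\label{eq:remainder}
\|L_\theta-P(y)\|=o\big(\sqrt{K(\theta)}\big)\qquad(\theta\to0).
\end{equation}
Fix $w$, and put $L^t_\theta=t^{-1}L_{t^w\theta}$ and $\hat P(\theta)=P(y(\theta))$. For small $\theta$ and every $\gamma$,
\begin{equation}\label{eq:blowup}
\partial^\gamma L^t_\theta(x)\to\partial^\gamma\hat P(\theta)(x)\ \text{ as } t\to0,\qquad |\partial^\gamma L^t_\theta(x)|\le C_\gamma\Lambda(x)\ \text{ for } t\le 1 .
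\end{equation}
By (W3), $t^{-2}K(t^w\theta)\to\frac12\|\hat P(\theta)\|^2$. With homogeneity this gives (ii) and $\|P\|^2\asymp\sum y_i^{2k_i}$. Also $\E\hat P=-\lim t^{-1}K(t^w\theta)=0$, so the coefficients are centred.

\emph{Step 2 (the limit law).} The image of Lebesgue measure on $[-1,1]^b$ under the product of the coordinates has density proportional to $(\log1/|y|)^{b-1}$. Put $u_i=n^{1/(2k_i)}y_i$, and divide the density of $u$ by $n^{-\sum_i1/(2k_i)}(\log n)^{d-r}$. The result tends almost everywhere to a positive constant, and is at most $C\prod_i(1+|\log|u_i||)^{|B_i|-1}$.

Now restrict to $|\theta_j|>\delta$ for some $j\in B_i$. If $|B_i|\ge2$, the density loses a power of the logarithm. If $|B_i|=1$, its support escapes to infinity. In both cases the normalised density tends to zero. Since $nK\asymp\sum u_i^{2k_i}$, dominated convergence shows that $\theta\to0$ in $\pi_n$-probability.

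On $\|\theta\|\le\delta$, the ratios $\varphi/\varphi(0)$ and $2nK/\|P(u)\|^2$ tend uniformly to one as $\delta\to0$, by (W3) and \eqref{eq:remainder}. So the law of $u$ converges to the density proportional to $e^{-\|P(u)\|^2/2}$. Because $\sqrt n\,P(y)=P(u)$, Lemma~\ref{lem:limit} applies with $v=\hat P$ and $f=P$. This proves (i).

\emph{Step 3 (the metric).} By \eqref{eq:blowup} and dominated convergence, with dominating function $C\Lambda^2\bar p$,
\[
t^{w_a+w_b-2}F_{ab}(t^w\theta)=\int\partial_aL^t_\theta\,\partial_bL^t_\theta\;p_{t^w\theta}\;\longrightarrow\;\partial_a\hat P\cdot\partial_b\hat P .
\]
The limit is a polynomial, so it is determined for all $\theta$. Setting all but one coordinate of each block equal to one gives $\partial_iP\cdot\partial_jP$. Euler's identity $P=\sum_ik_i^{-1}y_i\,\partial_iP$ then gives $\|P\|^2$.

\emph{Step 4 (the jets).} For $\gamma\ne0$, the derivative $\partial^\gamma_{\theta'}$ of $t^{-2}\cD(t^w\theta,t^w\theta')$ at $\theta'=\theta$ equals
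\[
\partial^\gamma\big[t^{-2}K(t^w\theta)\big]-\E_{p^*}\big[t^{-1}(e^{tL^t_\theta}-1)\,\partial^\gamma L^t_\theta\big].
\]
Since $K$ is analytic, the first term tends to $\frac12\partial^\gamma\|\hat P\|^2$. Since $t^{-1}|e^{tL^t_\theta}-1|\,p^*\le|L^t_\theta|\,\bar p$, the expectation tends to $\hat P\cdot\partial^\gamma\hat P$. The difference of these limits is the corresponding derivative of $\frac12\|\hat P(\theta)-\hat P(\theta')\|^2$. Pass from $\hat P$ to $P$ as in Step 3.
\end{proof}

\section{Rigidity}\label{sec:rigid}

By Lemma~\ref{lem:leading}(i) it is enough to recover the Gram kernel $P(y)\cdot P(y')$. The degree of $P$ can be arbitrarily large, and the first step removes the part of it that plays no role.

\begin{lemma}[Reduction of the orders]\label{lem:arith}
Let $c_i=\lcm_{j\ne i}\gcd(k_i,k_j)$, with $c_1=1$ if $r=1$, and put $z_i=y_i^{k_i/c_i}$. Then $P(y)=R(z)$ for a polynomial $R$ whose monomials $z^\gamma$ satisfy $\sum_i\gamma_i/c_i=1$. If $g=1$, then $R$ is linear. If $g\le3$, then $R$ has total degree at most three in all its variables but at most one.
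\end{lemma}

\begin{proof}
Let $\beta\in\cA$. The reduced denominator of $\beta_i/k_i=1-\sum_{j\ne i}\beta_j/k_j$ divides both $k_i$ and $\lcm_{j\ne i}k_j$. It therefore divides their greatest common divisor, which is $c_i$. So $\gamma_i=c_i\beta_i/k_i$ is an integer and $y^\beta=z^\gamma$.

If $g=1$, every $c_i$ is one. If $g\le3$, every $c_i$ lies in $\{1,2,3,6\}$. At most one equals $6$, because $c_i$ divides $k_i$ and no two orders have the common factor $6$. Summing over the other indices gives $\sum\gamma_i\le3\sum\gamma_i/c_i\le3$.
\end{proof}

\begin{lemma}[Chords of a cubic]\label{lem:cubic}
Let $x(t)=x_0+x_1t+x_2t^2+x_3t^3$ take values in an inner product space. Write $\|x(t)\|^2=\sum A_jt^j$ and $\|x'(t)\|^2=\sum E_jt^j$. Then
\[
\|x(1)-x(-1)\|^2=4\big(E_0+4A_4-E_2+E_4/9\big).
\]
\end{lemma}

\begin{proof}
The left side is $4\|x_1+x_3\|^2$. We have $E_0=\|x_1\|^2$ and $E_4=9\|x_3\|^2$. Also $A_4=\|x_2\|^2+2x_1\cdot x_3$ and $E_2=4\|x_2\|^2+6x_1\cdot x_3$, so $4A_4-E_2=2x_1\cdot x_3$.
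\end{proof}

\begin{proposition}[Rigid cases]\label{prop:rigid}
On a balanced type, $\nu$ is determined by $K$ if $g=1$, by $F$ if $g\le3$, and always by the jet of order $2\max_ik_i$. If $r=2$ and $g\ge2$, it is determined by the jet of order $2\lfloor g/2\rfloor$.
\end{proposition}

\begin{proof}
The Gram kernel is a polynomial, so it suffices to recover it on the positive orthant. There $y\mapsto z$ is a diffeomorphism, and the information about $P$ in Lemma~\ref{lem:leading} becomes the same information about $R$.

\emph{The landscape.} If $g=1$, then $R$ is linear and $K$ determines the quadratic form $\|R\|^2$. Polarisation gives the kernel.

\emph{The metric.} Let $g\le3$. The metric determines $\|R\|^2$ and the squared norm of every directional derivative of $R$. Take two points $z,z'$ of the positive orthant. If Lemma~\ref{lem:arith} leaves an exceptional variable, dilate each point so that this variable equals one. That multiplies $R(z)\cdot R(z')$ by a known positive number. On the segment from $z$ to $z'$ the map $R$ is now a curve of degree at most three. Lemma~\ref{lem:cubic} gives $\|R(z)-R(z')\|^2$, and hence $R(z)\cdot R(z')$.

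\emph{The jets.} The polynomial $\|P(y)-P(y')\|^2$ has degree at most $2\max_ik_i$ in $y'$. The jet of that order determines it, and it determines the kernel because $P(0)=0$.

Finally let $r=2$, $g\ge2$ and $s=2\lfloor g/2\rfloor$. Here $c_1=c_2=g$, so $R$ is a binary form of degree $g$. Two models with the same $s$-jet have the same $\partial_iR\cdot\partial_jR$, since $s\ge2$, and so the same $\|R\|^2$. Let $\Delta(t,t')$ be the difference of their kernels at $z=(t,1)$ and $z'=(t',1)$. By Lemma~\ref{lem:leading}(iv), $\Delta$ is divisible by $(t-t')^{s+1}$. It is symmetric and $s+1$ is odd, so it is divisible by $(t-t')^{s+2}$. Its degree in $t$ is at most $g<s+2$, so $\Delta=0$.
\end{proof}

\section{Bending}\label{sec:bend}

We now push a conical map slightly into new dimensions and compute the change in $\cN$.

\begin{lemma}[Bending formula]\label{lem:bend}
Let $f:T\to\R^N$ be conical, and let $q:T\to\R^{N'}$ be homogeneous with $\|q\|\le C\|f\|$. Then for $0\le\eps\le1$,
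\[
\cN(f,\eps q)=\cN(f)+\frac{\eps^2}{2}\,\E\av{\|q\|^2}-\frac{\eps^2}{4}\,\E\Big[\big(\|\xi\|^2+2-N\big)\,\|\av{q}\|^2\Big]+O(\eps^3).
\]
The means $\av{\cdot}$ are those of $f$, and the implied constant depends only on $\lambda,C,N,N'$.
\end{lemma}

\begin{proof}
The map $(f,\eps q)$ is conical of the same index. Write its Gaussian vector as $(\xi,\zeta)$ and its partition function as $Z_\eps$. Then $Z_\eps/Z=\av{\exp(\eps\,\zeta\cdot q-\eps^2\|q\|^2/2)}_\xi$. If $\Sigma$ is the covariance of $q$ under $\av{\cdot}_\xi$, Taylor's formula gives
\[
\log Z_\eps=\log Z+\eps\,\zeta\cdot\av{q}+\tfrac{\eps^2}{2}\big(\zeta^\top\Sigma\zeta-\av{\|q\|^2}\big)+\text{remainder}.
\]
The third $\eps$-derivative of $\log Z_\eps$ is a fixed polynomial in the joint moments of $\zeta\cdot q-\eps\|q\|^2$ and $\|q\|^2$, taken under the measure defined by $(f,\eps q)$ at $(\xi,\zeta)$. Lemma~\ref{lem:moments} bounds these moments by a polynomial in $\|\xi\|+\|\zeta\|$, uniformly in $\eps$. So the remainder is at most $\eps^3$ times such a polynomial.

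Following \eqref{eq:twoforms}, multiply by $\frac12(\|\xi\|^2-N)+\frac12(\|\zeta\|^2-N')$ and take expectations. The term $\log Z$ gives $\cN(f)$. The linear term is odd in $\zeta$ and gives zero. For the quadratic term use
\[
\E_\zeta[\zeta^\top\Sigma\zeta]=\tr\Sigma,\qquad
\E_\zeta[(\|\zeta\|^2-N')\,\zeta^\top\Sigma\zeta]=2\tr\Sigma,\qquad
\tr\Sigma=\av{\|q\|^2}-\|\av{q}\|^2 .
\]
It contributes $-\frac{\eps^2}{4}\E[(\|\xi\|^2-N)\|\av{q}\|^2]+\frac{\eps^2}{2}\E\tr\Sigma$, as claimed.
\end{proof}

\paragraph{Twin models.} Let $J$ be the rotation of $\R^2$ by a right angle. For an integer $l\ge1$ put $h_\pm(z)=z^{\otimes2l}\pm(Jz)^{\otimes2l}$. Then
\[
h_\pm(z)\cdot h_\pm(z')=2(z\cdot z')^{2l}\pm2\det(z,z')^{2l}.
\]
Given polynomial maps $f$, $b$ and $z$ of the parameter, with values in $\R^N$, $\R$ and $\R^2$, define
\[
q_\pm=b\,h_\pm(z),\qquad \mu_\pm=(f,\eps q_\pm).
\]
The Gaussian models with means $\mu_\pm$ have the same landscape $K=\frac12\|\mu_\pm\|^2$. Their divergences $\cD_\pm=\frac12\|\mu_\pm(\theta)-\mu_\pm(\theta')\|^2$ satisfy
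\begin{equation}\label{eq:jets}
\cD_--\cD_+=4\eps^2\,b\,b'\det(z,z')^{2l}=O(\|\theta-\theta'\|^{2l}),
\end{equation}
where primes denote evaluation at the second point. So their jets agree up to order $2l-1$. Whenever $f$ and $q_\pm$ satisfy the hypotheses of Lemma~\ref{lem:bend}, it gives
\begin{equation}\label{eq:gap}
\cN(\mu_-)-\cN(\mu_+)=\eps^2I+O(\eps^3),\qquad
I=\E\Big[\big(\|\xi\|^2+2-N\big)\,\avv{b\,b'\det(z,z')^{2l}}\Big].
\end{equation}
Here $\avv{\cdot}$ averages over two independent draws from $\av{\cdot}_\xi$. It remains to choose $f,b,z$ with $I>0$.

\begin{proposition}[Flexible cases]\label{prop:flex}
Suppose either that the type is balanced, $g\ge2$ and $l=\lfloor g/2\rfloor$, or that it is unbalanced and $l\ge1$ is arbitrary. Then it contains two polynomial Gaussian location models with the uniform prior, the same $K$, the same $(2l-1)$-jet, and different $\nu$.
\end{proposition}

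\subsection{Proofs of Proposition~\ref{prop:flex} and Theorem~\ref{thm:main}}\label{sec:flexproof}

We construct twins on one or two blocks. For each remaining block, append its monomial $\prod_j\theta_j^{\kappa_j}$ to both means as a new coordinate. The posterior then factorises, so $\lambda+\nu$ is additive by (W1) and $\lambda$ is additive by (W4). Appending blocks therefore preserves the difference in $\nu$, as well as \eqref{eq:jets}.

In the balanced case, number the blocks so that $\gcd(k_1,k_2)=g$, and put
\[
z=\big(y_1^{k_1/g},\,y_2^{k_2/g}\big),\qquad b=z_1^{\,g-2l}.
\]
We take $f$ to be a form of degree $g$ in $z$ with values in $\R^2$ and $\|f\|\asymp\|z\|^g$. Then $f$ is conical on the $y$-plane, the maps $q_\pm$ are homogeneous, and $\|q_\pm\|\le C\|f\|$. The twins have $K\asymp y_1^{2k_1}+y_2^{2k_2}$ and leading forms $x\cdot\mu_\pm$. By Lemma~\ref{lem:leading}(i) their singular fluctuations are $\cN(\mu_\pm)$. Since $N=2$, the weight in \eqref{eq:gap} is $\|\xi\|^2$.

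\paragraph{Case 1: balanced, with an even order.} Say $k_1$ is even. Take $f=(z_1^g,z_2^g)$. If $g$ is even, then $b=1$. If $g$ is odd, then $k_1/g$ is even and $b=z_1\ge0$. In both cases $bb'\det(z,z')^{2l}$ is positive almost everywhere, so $I>0$.

\paragraph{Case 2: balanced, with both orders odd.} Now $g=2l+1$ and $b=z_1$ changes sign. Assume $k_1\le k_2$ and take
\[
f_\eta=\|z\|^{2l}(z_1,\eta z_2),\qquad 0\le\eta\le1 .
\]
For $\eta>0$ this is admissible. Write $I(\eta)$ for the coefficient in \eqref{eq:gap}. We show that $I$ is continuous and positive at $\eta=0$.

On the set $\|f_0\|\le1$ we have $|y_1|\le\min(1,|y_2|^{-2lk_2/k_1})$. The exponent $2lk_2/k_1$ is at least two, so this set has finite area and $f_0$ is conical. Moreover $\|q_\pm\|=\sqrt2\,\|f_0\|\le\sqrt2\,\|f_\eta\|$. For fixed $\xi$, the integrands of $Z$ and of $Z\av{q_\pm}$ are bounded by $C_\xi e^{-\|f_0\|^2/4}$. Hence $\av{q_\pm}$ is continuous in $\eta$. By Lemma~\ref{lem:moments} it is also $O(1+\|\xi\|)$ uniformly in $\eta$. Since
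\[
4\avv{bb'\det(z,z')^{2l}}=\|\av{q_+}\|^2-\|\av{q_-}\|^2,
\]
dominated convergence gives $I(\eta)\to I(0)$.

Write $f_0=(u,0)$ with $u=z_1\|z\|^{2l}$. The reflection $y\mapsto-y$ changes the signs of $z$, $b$ and $u$, and preserves $\det(z,z')^{2l}$. Averaging over this reflection in each of the two draws gives, at $\eta=0$,
\[
\avv{bb'\det(z,z')^{2l}}=\frac1{Z^2}\iint z_1\sinh(\xi_1u)\;z_1'\sinh(\xi_1u')\,\det(z,z')^{2l}\,e^{-(u^2+u'^2)/2}\,dy\,dy'.
\]
Both $z_1\sinh(\xi_1u)$ and $z_1'\sinh(\xi_1u')$ have the sign of $\xi_1$ almost everywhere. The integral is thus positive for $\xi_1\ne0$, and $I(0)>0$. Fix $\eta>0$ with $I(\eta)>0$.

\paragraph{Case 3: unbalanced.} Consider a block whose exponents are not all equal. Let $k$ be the largest, attained $m$ times, and number the coordinates so that $\kappa_1<k$. Put $M=\prod_j\theta_j^{\kappa_j}$ and take
\[
f=b=M,\qquad z=(1,\theta_1^2).
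\]
The twins have $K\asymp M^2$. We first find their limit experiment.

Let $\sigma=|\theta_1|$ and $M'=\prod_{j\ne1}\theta_j^{\kappa_j}$. Under the uniform law, $-\log|M'|$ is a sum of independent exponential variables with means $\kappa_j$. Consequently
\[
\vol\{|M'|<\tau\}\sim c\,\tau^{1/k}(\log1/\tau)^{m-1}\qquad(\tau\to0),
\]
and this volume is at most $C\tau^{1/k}(1+\log_+1/\tau)^{m-1}$ for all $\tau>0$. Put $\tau=a\,n^{-1/2}\sigma^{-\kappa_1}$ and integrate over $\sigma$ in a Borel set $A\subset[0,1]$. Since $\kappa_1<k$, dominated convergence gives
\[
\frac{\vol\{\sqrt n\,|M|<a,\ \sigma\in A\}}{n^{-1/(2k)}(\log n)^{m-1}}\;\longrightarrow\;c'a^{1/k}\int_A\sigma^{-\kappa_1/k}\,d\sigma .
\]
The sign of $M$ is independent of $(|M|,\sigma)$. It is symmetric if some exponent is odd, and positive otherwise. The normalised image of Lebesgue measure under $(u,\sigma)=(\sqrt n\,M,|\theta_1|)$ therefore converges vaguely to
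\[
\rho=|u|^{1/k-1}du\otimes\sigma^{-\kappa_1/k}d\sigma
\]
on $\R\times[0,1]$ or $[0,\infty)\times[0,1]$, respectively. Let dilations act on $u$ alone. The map $\sqrt n\,\mu_\pm=(u,\eps u\,h_\pm(1,\sigma^2))$ is then conical. Under $\pi_n$ the variable $nK\asymp u^2$ is tight, by (W4). The vague convergence thus gives the convergence in law required by Lemma~\ref{lem:limit}, with $v(\theta)=x\cdot\mu_\pm(\theta)$. Its other hypothesis holds because $L_\theta-v(\theta)=-K(\theta)$.

So the singular fluctuations of the twins obey \eqref{eq:gap} with $f=b=u$ and $N=1$. Under $\av{\cdot}_\xi$ the variables $u$ and $\sigma$ are independent, and the law of $\sigma$ does not depend on $\xi$. Hence
\[
I=\E\big[(\xi^2+1)\av{u}^2\big]\cdot\E\big[(\sigma^2-\sigma'^2)^{2l}\big].
\]
Both factors are positive, since $\av{u}_\xi$ is strictly increasing in $\xi$ and $\sigma$ has a density.

In all three cases a small $\eps>0$ gives different singular fluctuations. This proves Proposition~\ref{prop:flex}.\qed

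\begin{proof}[Proof of Theorem~\ref{thm:main}]
All positive statements are in Proposition~\ref{prop:rigid}. For the rest of (a), Proposition~\ref{prop:flex} applies with $l\ge2$, so the twins share $K$ and their $3$-jets. For the rest of (b), it applies with $l\ge1$. For the rest of (c), it applies with every $l$ on an unbalanced type, and with $l=\lfloor g/2\rfloor$ on a balanced one.
\end{proof}

\subsection{Bending a typical model}

The twins lie close to special models, but the phenomenon is not confined to them. Take the additive type $(k_1,k_2)$ with $g\ge4$ and $k_1$ even, and keep $z$, $b$ and $l$ as in Case 1. Let $\mathbf m=(z_1^jz_2^{g-j})_{j=0}^g$. Every leading form of this type has the same Gram kernel as $\mu_G=G^{1/2}\mathbf m$ for some matrix $G\succeq0$. Define the symmetric matrix $D$ by $\mathbf m^\top D\,\mathbf m'=bb'\det(z,z')^{2l}$. As in \eqref{eq:jets}, the Gaussian models with means $\mu_{G+\tau D}$ all share $K$, $F$, $\nabla$ and $\nabla^*$.

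\begin{proposition}[Generic flexibility]\label{prop:generic}
For $G$ in an open subset of full measure of the positive definite matrices, $\frac{d}{d\tau}\cN(\mu_{G+\tau D})\ne0$ at $\tau=0$.
\end{proposition}

\begin{proof}
Put $K_G=\frac12\mathbf m^\top G\,\mathbf m$. Let $\Psi_K(\zeta)$ be the mean of $K$ under the density on the $y$-plane proportional to $e^{\zeta\cdot\mathbf m-K}$. By \eqref{eq:twoforms},
\[
\lambda+\cN(\mu_G)=\E\,\Psi_{K_G}(\zeta),\qquad\zeta\sim N(0,G).
\]
Let $\mathcal C$ be the set of $G\succeq0$ with $K_G=K_{G'}$ for some $G'\succ0$. Lemma~\ref{lem:moments}, applied to $\mu_{G'}$, shows that $\Psi_{K_G}$ and its derivatives grow polynomially, locally uniformly on $\mathcal C$. Moving along $D$ does not change $K_G$. By Gaussian interpolation, the derivative of $\cN(\mu_G)$ along $D$ is therefore
\[
\Xi(G)=\tfrac12\,\E\tr\big(D\,\nabla^2\Psi_{K_G}(\zeta)\big),
\]
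which is continuous on $\mathcal C$. On each nonempty convex slice $\{G\succ0:K_G=K\}$, it is the Gaussian average of a fixed function of polynomial growth, and so it is real analytic.

The positive binary form $2K$ in $z$ is a sum of two squares. Write $2K=\|f\|^2$ with $f$ a form with values in $\R^2$. The Gram matrix $G_0$ of $f$ lies in the closure of the slice. The argument of Case 1 gives $I>0$ for this $f$ as well. The Gram matrices of its twins $\mu_+$ and $\mu_-$ lie in $\mathcal C$, differ by $4\eps^2D$, and tend to $G_0$. So \eqref{eq:gap} gives $\Xi(G_0)=-I/4\ne0$.

Hence $\Xi$ is not identically zero on any slice, and its zeros have measure zero in each. Fubini's theorem and the continuity of $\Xi$ finish the proof.
\end{proof}

\subsection{Worked example: two cones}\label{sec:cones}

Write $\theta=\varrho e^{i\phi}\in\mathbb C=\R^2$, and consider the Gaussian means in $\R\times\mathbb C$
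\[
\mu_1=\Big(\sqrt{1-\eps^2}\,|\theta|^4,\ \eps\,|\theta|^2\theta^2\Big),\qquad
\mu_2=\Big(\sqrt{1-\eps^2/4}\,|\theta|^4,\ \tfrac{\eps}{2}\,\theta^4\Big).
\]
The first wraps twice around a circular cone. The second wraps four times around a cone of half the radius. Both have $K=\frac12\varrho^8$ and $F=16\varrho^6d\varrho^2+4\eps^2\varrho^8d\phi^2$. Their dual connections agree too, since in a Gaussian location model both are the Levi-Civita connection of $F$. Every direction has KL order four, and $(\lambda,m)=(\frac14,1)$.

Apply Lemma~\ref{lem:bend} with $f=|\theta|^4$. Its image measure is proportional to that of $t\mapsto t^2$ on the line, so $\cN(f)=\nu_{\mathrm{LO}}(2)$. \citet{S26a} computes this as about $0.173$. In both models $\|q\|=f$, and $\av{q}=0$ by rotational symmetry. Using \eqref{eq:twoforms},
\[
\nu_1=\nu_{\mathrm{LO}}(2)+c\,\eps^2+O(\eps^3),\qquad
\nu_2=\nu_{\mathrm{LO}}(2)+\tfrac14c\,\eps^2+O(\eps^3),\qquad c=\tfrac14+\nu_{\mathrm{LO}}(2).
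\]
The more tightly rolled model has the smaller gap between generalisation and training loss.

\subsection{Worked example: an exactly additive landscape}\label{sec:sum}

Take $l=1$, $b=1$, $z=\theta$ and $f=(\mathrm{Id}-2\eps^2\mathbf 1\mathbf 1^\top)^{1/2}(\theta_1^2,\theta_2^2)^\top$. Both twins then have $K=\frac12(\theta_1^4+\theta_2^4)$ exactly. The remainder in \eqref{eq:gap} is uniform in this family. As $\eps\to0$, the coefficient $I$ tends to its positive value at $f=(\theta_1^2,\theta_2^2)$. So the two singular fluctuations differ for small $\eps$, and they cannot both equal $2\nu_{\mathrm{LO}}(2)$.

An additive $K$ therefore does not imply the sum rule $\nu=\sum_i\nu_{\mathrm{LO}}(k_i)$. The rule does hold if $P=\sum_ib_i\theta_i^{k_i}$ with orthogonal $b_i$, because $Z$ then factorises. In this example $g=2$, so the Fisher metric detects the difference that $K$ misses.

\subsection{Worked example: a dead hidden unit}\label{sec:unit}

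Consider the regression $Y=a\,\phi(w\cdot x)+\text{noise}$, with $x\sim N(0,I_2)$, standard Gaussian noise and true function zero. The incoming weight is $w=(\cos\pi t,\sin\pi t)$, and the prior on $(a,t)\in[-1,1]^2$ is uniform. Then
\[
K=\tfrac12a^2\,\E\phi^2,\qquad F=\E\phi^2\,da^2+\pi^2a^2\,\E\phi'^2\,dt^2,
\]
with expectations at a standard Gaussian argument. The type is unbalanced, with exponents $(1,0)$.

Let $\mathrm{He}_j$ be the Hermite polynomials scaled to unit norm. Take $\phi=1+\eps\psi$, with $\psi=\mathrm{He}_2$ or $\psi=(\mathrm{He}_1+\mathrm{He}_3)/\sqrt2$. Both activations have $\E\phi^2=1+\eps^2$ and $\E\phi'^2=2\eps^2$, so the two networks have the same $K$ and $F$. The log-likelihood has a polynomial envelope, and the standing conditions hold.

Lemma~\ref{lem:limit} applies with $v=Ya\,\phi(w\cdot x)$ and $\rho=da\,dt$ on $\R\times[-1,1]$, because $\|L-v\|=O(a^2)$. Since $\psi$ is orthogonal to constants, we may use Lemma~\ref{lem:bend} with $f=a$ and $q=a\,\psi(w\cdot x)$. Here $\av{a}=\xi$ and $\av{a^2}=1+\xi^2$. Writing $\bar\psi$ for the average of $\psi(w\cdot x)$ over $w$, we obtain
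\[
\nu=\tfrac12+\eps^2\big(1-\|\bar\psi\|^2\big)+O(\eps^3).
\]
Now $\E[\mathrm{He}_i(w\cdot x)\mathrm{He}_j(w'\cdot x)]=\delta_{ij}(w\cdot w')^j$. Hence $\|\bar\psi\|^2$ is $\frac12$ for the first activation and $0$ for the second. Up to $O(\eps^3)$, the singular fluctuations are $\frac12+\frac12\eps^2$ and $\frac12+\eps^2$.

\part{Scope, open problems and discussion}

\section{Applicability conditions}

\paragraph{The type.} Theorem~\ref{thm:main} compares realisable models that have the same type in the same coordinates. A negative answer for a type says that it contains a pair of twins. It does not say that every model of that type has a twin.

\paragraph{Flat coordinates.} A coordinate with exponent zero leaves the distribution unchanged on $\{K=0\}$, but may change it elsewhere, as the incoming weight does in \S\ref{sec:unit}. Case 3 uses this freedom. A coordinate on which $p_\theta$ does not depend at all can be integrated out before the theorem is applied.

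\paragraph{The Fisher convention.} \citet{S26a} also uses the matrix $\E_{p^*}[\partial_aL\,\partial_bL]$, with the expectation under the true distribution. Theorem~\ref{thm:main}(a) holds for it too. Step 3 of Lemma~\ref{lem:leading} has the same limit, and in a Gaussian location model this matrix is $F_{ab}+\partial_aK\,\partial_bK$, which twins share.

\section{What remains open}

\paragraph{Other singularities.} Determinantal singularities, such as those of wide deep linear networks, lie outside Definition~\ref{def:type}. We do not know a criterion for them.

\paragraph{Jets and typical models.} For three or more balanced blocks we bound the jet order needed to determine $\nu$, but do not find it exactly in general. Proposition~\ref{prop:generic} is proved only for two directions, one of even order.

\paragraph{The size of the effect.} Our deformations are small. Given a Fisher metric on a flexible type, it remains to find the range of $\nu$ over all models with that metric.

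\section{Discussion}

\paragraph{What the criterion gives each tradition.} For singular learning theory, it extends the determination of $\nu$ from Fisher data beyond a single dead direction. The extension covers any number of interacting directions of orders two and three, and many of higher order. For information geometry, it identifies a leading coefficient of the learning curve that the metric and the dual connections do not fix. Twin models share $\lambda$, so they have the same expected Bayes generalisation error at order $1/n$. Their expected training errors differ at that order.

\paragraph{Closing.} Fisher decay rates give the KL orders at the normal forms considered here. Those orders also tell in advance whether the Fisher metric is guaranteed to contain the third of Watanabe's invariants. It is when the type is balanced and no two of its orders have a common divisor above three.

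\begin{thebibliography}{99}

\bibitem[Amari(2016)]{Amari16}
S.-i. Amari. \emph{Information Geometry and Its Applications}. Springer, 2016.

\bibitem[Amari et~al.(2006)]{APO06}
S.-i. Amari, H.~Park, and T.~Ozeki. Singularities affect dynamics of learning in neuromanifolds. \emph{Neural Computation}, 18(5):1007--1065, 2006.

\bibitem[Amir and Ghosh(2026)]{AmirGhosh26}
M.~Amir and S.~Ghosh. On higher-order geometric refinements of classical covariance asymptotics: An approach via intrinsic and extrinsic information geometry. arXiv:2604.12725, 2026.

\bibitem[do~Carmo and Wallach(1971)]{dCW71}
M.~P. do~Carmo and N.~R. Wallach. Minimal immersions of spheres into spheres. \emph{Annals of Mathematics}, 93:43--62, 1971.

\bibitem[Efron(1975)]{Efron75}
B.~Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Annals of Statistics}, 3(6):1189--1242, 1975.

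\bibitem[Eguchi(1992)]{Eguchi92}
S.~Eguchi. Geometry of minimum contrast. \emph{Hiroshima Mathematical Journal}, 22:631--647, 1992.

\bibitem[Hasegawa et~al.(2014)]{HHNUY14}
M.~Hasegawa, A.~Honda, K.~Naokawa, M.~Umehara, and K.~Yamada. Intrinsic invariants of cross caps. \emph{Selecta Mathematica}, 20:769--785, 2014.

\bibitem[Shirodkar(2026a)]{S26a}
T.~P. Shirodkar. Dead directions: Geometric singular learning. arXiv:2606.05957, 2026.

\bibitem[Shirodkar(2026b)]{S26b}
T.~P. Shirodkar. Measuring dead directions: Decomposing and classifying singular structure off canonical alignment. arXiv:2607.00603, 2026.

\bibitem[Watanabe(2009)]{W09}
S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[Watanabe(2010)]{W10}
S.~Watanabe. Equations of states in singular statistical estimation. \emph{Neural Networks}, 23(1):20--34, 2010. arXiv:0712.0653.

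\bibitem[Yamada and Watanabe(2012)]{YW12}
K.~Yamada and S.~Watanabe. Statistical learning theory of quasi-regular cases. \emph{IEICE Transactions on Fundamentals}, E95-A(12), 2012. arXiv:1111.1832.

\end{thebibliography}

\end{document}
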